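# Function Approximation by the Output Spike Rate of Random Networks

Claude

*Autonomous unpublished manuscript*

**Abstract—** The random neural network (GNN) receives spike rates, and it is a universal approximator when its output is read from neuron potentials. We ask which functions it can approximate when the output is also a spike rate, at a gain that does not vanish with the error. Size, depth, recurrence, and firing rates are unrestricted. Let one input range over $[\alpha,\beta]$, and allow saturated neurons and an additive clamping constant. If the input is purely inhibitory, or if $\alpha>0$, the functions obtained are exactly those whose derivative has bounded variation. For an inhibitory input the best gain is exactly $2/(|f'(\alpha)|+\operatorname{Var}f'+|f'(\beta)|)$, and three layers attain it. The upper bounds follow from a convexity property of the flow equations of every GNN. If saturation is forbidden, a bounded second derivative away from zero input is necessary, and five continuous derivatives are sufficient.

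**Index Terms—** Bounded variation, convexity, function approximation, G-networks, random neural networks, spike rates.

## I. INTRODUCTION

A neuron acts on other neurons only through the spikes it sends. If a spiked network is to serve as a component of a larger one, its result must therefore leave it in the form in which its data arrived, as a spike train.

The random neural network, or GNN [2], [3], is a spiked model whose stationary rates satisfy explicit equations. Gelenbe, Mao, and Li [1] proved that its bipolar and clamped versions approximate every continuous function on a cube. Later work bounded the number of layers [4] and developed approximators suited to training (see [5]). In [1] the input is a spike rate, but the output is formed from average potentials, which no other neuron can observe. A very slow neuron can have a large potential while sending almost nothing.

This paper asks what remains of universality when spikes must come out as well as go in. For which $f$ is there a fixed gain $\gamma>0$ such that output rates approach $\gamma f$, up to a constant?

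A GNN never duplicates a spike, so one expects a Lipschitz condition. We find a restriction of second order. For one input that is either inhibitory or bounded away from zero, and with saturated neurons allowed, a positive gain exists if and only if $f'$ has bounded variation. Thus, for $x_0$ inside the input range, $|x-x_0|$ can be obtained with gain $1/2$. The continuously differentiable function $(x-x_0)^3\sin(1/(x-x_0))$ cannot be obtained with any gain, however large or recurrent the networks are.

The closest earlier results concern rectified linear (ReLU) networks with a bound on the weights. Savarese *et al.* [6] identified the variation of $f'$ as the relevant quantity for one hidden layer. Nakhleh and Nowak [7] recently proved that, in one variable, further ReLU layers enlarge the class by only a constant factor. For other activations their constants may grow with depth. Inhibition in a GNN is divisive, so its neurons create curvature even where they do not switch. Our bounds are nevertheless independent of depth, they include feedback, and for an inhibitory input they are exact.

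Differences of convex functions have been used to describe ReLU networks [8] and certain low-rank spiking networks [9]. Our recursion follows the pattern of [8]. The additional ingredient is a logarithmic invariant that survives division. Finally, Jia and Xiao [10] approximate every continuous nondecreasing rate curve by the spike flux of a Markov neuron. Their transition rates may depend on the input with arbitrarily large coefficients, which a single input train cannot supply.

Section II describes the model and defines gain. Section III proves the convexity theorem and the characterization, and then treats stable networks, unclamped outputs, and several inputs. Section IV lists what is left open.

## II. THE GNN AND ITS OUTPUT RATE

Neuron $i$ has firing rate $r_i>0$ and receives exogenous excitatory and inhibitory spikes at constant rates $\Lambda_i,\lambda_i\ge0$. A spike that it fires excites neuron $j$ with probability $p^+_{ij}$ and inhibits it with probability $p^-_{ij}$. The spike leaves on a positive or a negative output line with probability $o_i^+$ or $o_i^-$, and is otherwise lost. Thus

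$$o_i^++o_i^-+\sum_j(p^+_{ij}+p^-_{ij})\le1. \tag{1}$$

The input is a Poisson train of rate $x\in I=[\alpha,\beta]$, where $0\le\alpha<\beta$. Each input spike excites neuron $i$ with probability $\pi_i^+$ and inhibits it with probability $\pi_i^-$, where $\sum_i(\pi_i^++\pi_i^-)\le1$. This train plays the role of the spikes sent by the input neuron of [1]. We call the input *inhibitory* if every $\pi_i^+$ is zero, as in the networks of [1, Lemma 2].

The total excitatory and inhibitory arrival rates $a_i,b_i$ and the emitted rates $y_i$ satisfy the flow equations [2], [3], [5]

$$a_i=\Lambda_i+\pi_i^+x+\sum_jy_jp^+_{ji},\qquad b_i=\lambda_i+\pi_i^-x+\sum_jy_jp^-_{ji}, \tag{2}$$

$$y_i=r_iq_i,\qquad q_i=\frac{a_i}{D_i},\qquad D_i=\max\{r_i+b_i,\ a_i\}. \tag{3}$$

A neuron with $q_i=1$ is *saturated* and fires at its full rate. The network is *stable* if $q_i<1$ for all $i$ and all $x\in I$. In that case the potentials have a product form distribution, with means $q_i/(1-q_i)$ [2]. Our proofs use only (1)–(3).

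The *output rate* is

$$Y=Y^+-Y^-,\qquad Y^\pm=\sum_io_i^\pm y_i. \tag{4}$$

The network is *unipolar* if $o^-=0$. The bipolar GNN of [1] is included: at a negative neuron, let $a_i$ count negative signals and $b_i$ positive ones.

Neurons with no route to an output line do not affect $Y$, and we delete them. Write $P=(p_{ij}^++p_{ij}^-)$. Regard $y$ and $\pi=\pi^++\pi^-$ as rows and $o=o^++o^-$ as a column. Every remaining neuron has a route out, so $\sum_kP^k$ converges. The entries of

$$\sigma=\sum_{k\ge0}P^ko$$

are probabilities of reaching an output line under the routing $P$. Hence $\sigma_i\le1$ and $\pi\sigma\le1$.

Let $T_x(y)$ denote the vector produced from $y$ by (2) and (3). The following standard argument lets us treat recurrent networks by induction.

*Lemma 1:* Equations (2) and (3) have a unique solution $y(x)$, which is continuous in $(x,\Lambda,\lambda)$. The iterates $y^{(k+1)}=T_x(y^{(k)})$ converge to it from any nonnegative vector. If $y^{(0)}=y(x_0)$, then $\|y^{(k)}(x)-y(x_0)\|\le C|x-x_0|$, with $C$ independent of $k$.

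*Proof:* The function $ra/\max\{r+b,a\}$ is 1-Lipschitz in each of $a$ and $b$. Hence, componentwise,

$$|T_x(y)-T_{x'}(y')|\le|x-x'|\pi+|y-y'|P.$$

Changes in $\Lambda$ and $\lambda$ add their absolute values to the right side. A power of $T_x$ is therefore a contraction, and the remaining claims follow by summing $\sum_kP^k$. ∎

### A. Gain and Cost

A class of networks *emits* $f\in C(I)$ *with gain* $\gamma>0$ if it contains networks with outputs $Y_m$ such that, for some constants $c_m$,

$$Y_m/\gamma+c_m\longrightarrow f\quad\text{uniformly on }I. \tag{5}$$

The $c_m$ are clamping constants in the sense of [1].

In constructions it is convenient to let the *load* $\sum_i\pi_i$ exceed one. Multiplying all of $r,\Lambda,\lambda,\pi^\pm$ by a common factor multiplies every $y_i$ by that factor and preserves every $q_i$. The functions $Y/\gamma$ in (5) are thus exactly the outputs of networks of load at most $1/\gamma$. Unless a load is specified, it is at most one.

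A function $z\ge0$ has *cost* at most $K$ if it is a uniform limit on $I$ of outputs of feedforward unipolar networks with inhibitory input and load at most $K$. No clamping is allowed here. *Stable cost* is defined in the same way, using stable networks only.

*Lemma 2:* Statements 1) and 2) hold for both cost and stable cost.

1. Nonnegative constants have cost zero. Cost is subadditive and positively homogeneous, and a bound on it is preserved by uniform limits.
2. If $z$ has cost at most $K$, so does $e^{-z}$.
3. If $z$ has cost at most $K$, and $\Phi$ has cost at most $K'$ on an interval containing the range of $z$, then $\Phi\circ z$ has cost at most $KK'$.

*Proof:* For 1), scale networks and place them side by side.

For 2), we rescale the chain of [1, Lemma 2]. Connect $m$ neurons of firing rate one in an excitatory chain, and excite the first at a constant rate $a<1$. Divide a train of rate $z$ equally among them as inhibition. Every $q_i$ is at most $a$, and the output is $a(1+z/m)^{-m}$. Let $m\to\infty$ and $a\uparrow1$.

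For 3), a network of load $K'$ with input $z$ can be driven by routing a single train of rate $K'z$.

In 2) and 3), continuity allows $z$ to be replaced by its approximants. ∎

## III. FUNCTION APPROXIMATION BY SPIKE RATES

For a partition of $I$ into $m$ intervals, let $d_1,\dots,d_m$ be the slopes of the successive chords of $f$, and put $d_0=d_{m+1}=0$. Define

$$N(f)=\frac12\sup\sum_{j=0}^m|d_{j+1}-d_j|, \tag{6}$$

where the supremum is over all partitions. This seminorm vanishes on constants and is lower semicontinuous under pointwise convergence. It is finite exactly when $f$ is an indefinite integral of a function of bounded variation. In that case, with one-sided derivatives,

$$N(f)=\tfrac12\big(|f'(\alpha)|+\operatorname{Var}f'+|f'(\beta)|\big).$$

We begin with two technical lemmas, which lead to the upper bound on the gain.

*Lemma 3:* Let $H^+$ and $H^-$ be nondecreasing and 1-Lipschitz on $I$. If both are convex, then $N(H^+-H^-)\le1$. If $\alpha>0$ and both are convex functions of $\log x$, then $N(H^+-H^-)\le1+\log(\beta/\alpha)$.

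*Proof:* Consider two convex functions with slopes in $[0,L]$. Extend each sequence of chord slopes by $0$ on the left and by $L$ on the right. Each extended sequence is nondecreasing and has total variation $L$. Their difference is the sequence in (6), so the difference of the two functions has $N\le L$. Taking $L=1$ proves the first claim.

In the second case, let $H$ be either function. Its right derivative makes $xH'(x)$ nondecreasing. For $u<v$,

$$H'(v)\ge\frac uvH'(u)\ge H'(u)-\Big(1-\frac uv\Big)\ge H'(u)-\log\frac vu .$$

Adding a primitive of $\log(x/\alpha)$ to both functions therefore makes them convex, with slopes in $[0,1+\log(\beta/\alpha)]$. ∎

The next lemma is the central step. Let $x>0$, let the variable $\xi$ be either $x$ or $\log x$, and fix a point $\xi_0$. A subscript $0$ denotes evaluation at $\xi_0$. Write $F\succeq\widetilde F$ if

$$F(\xi)-F(\xi_0)\ge\widetilde F(\xi)-\widetilde F(\xi_0)\quad\text{for all }\xi .$$

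Call $F$ *supported* if $F\succeq\ell$ for some linear function $\ell$ of $\xi$. A function that is supported for every choice of $\xi_0$ is convex in $\xi$.

To a rate $z\ge0$ we attach a companion function $g$ and a number $\nu\ge0$. We consider three properties of the triple $(z,g,\nu)$.

- **(S)** For $0\le\tau\le1$, the function $g+\tau z$ is nondecreasing and $\nu$-Lipschitz in $x$.
- **(I)** For $0\le\tau\le1$, the function $g+\tau z$ is supported.
- **(E)** We have $z>0$, and for $0\le c\le z_0$ the function $g+c\log z$ is supported.

Property (I) will be required of inhibitory trains and (E) of excitatory ones.

*Lemma 4:* Property (E) implies (I), and each of the three properties is preserved by linear combinations of triples with positive coefficients. Suppose that $(a,g_a,\nu_a)$ satisfies (S) and (E), and that $(b,g_b,\nu_b)$ satisfies (S) and (I). For $r>0$ put $D=\max\{r+b,a\}$ and $y=ra/D$. Then

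$$(y,\ g_a+g_b+D,\ \nu_a+\nu_b)$$

satisfies (S) and (E).

*Proof:* Concavity of the logarithm gives

$$z\succeq z_0\log z, \tag{7}$$

so (E) implies (I). Preservation is immediate except for (E) under addition. For two positive rates $z,\tilde z$, put $\kappa=z_0/(z_0+\tilde z_0)$. Concavity gives

$$\log(z+\tilde z)\succeq\kappa\log z+(1-\kappa)\log\tilde z .$$

If $c\le z_0+\tilde z_0$, then $c\kappa\le z_0$ and $c(1-\kappa)\le\tilde z_0$. This proves (E) for the sum.

We turn to the neuron, and first prove (S). As a function of $(a,b)$, the quantity $D+\tau y$ is continuous. Its partial derivatives are

$$\Big(\frac{\tau r}{r+b},\ 1-\frac{\tau ra}{(r+b)^2}\Big)\ \text{ for }a<r+b,\qquad(1,0)\ \text{ for }a>r+b.$$

All of them lie in $[0,1]$. The increment of $D+\tau y$ between $x$ and $x+\Delta x$, where $\Delta x>0$, is therefore $\tau_1\Delta a+\tau_2\Delta b$ for some $\tau_1,\tau_2\in[0,1]$. The increment of $g_a+g_b+D+\tau y$ is then

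$$(\Delta g_a+\tau_1\Delta a)+(\Delta g_b+\tau_2\Delta b),$$

which lies in $[0,(\nu_a+\nu_b)\Delta x]$.

To prove (E), let $0\le c\le y_0$. Since $y_0\le a_0\le D_0$, the number $\tau=1-c/D_0$ lies in $[0,1]$. Using $\log y=\log r+\log a-\log D$, and (7) for $D$, we obtain

$$g_a+g_b+D+c\log y\ \succeq\ g_a+g_b+c\log a+\tau D. \tag{8}$$

If $D_0=r+b_0$, then $D\succeq b$. The right side of (8) is then

$$\succeq(g_a+c\log a)+(g_b+\tau b),$$

which is supported. Otherwise $D_0=a_0$, so that $D\succeq a\succeq a_0\log a$ and $c+\tau a_0=a_0$. The right side of (8) is then

$$\succeq(g_a+a_0\log a)+g_b,$$

which is also supported. ∎

We can now prove the convexity property of the flow equations.

*Theorem 1:* For any GNN, feedforward or recurrent, stable or not, put

$$H^\pm=Y^\pm+\sum_i\sigma_i\max\{r_i+b_i,\ a_i\}, \tag{9}$$

so that $Y=H^+-H^-$. Both $H^+$ and $H^-$ are nondecreasing and 1-Lipschitz in $x$, and both are convex functions of $\log x$. If the input is inhibitory, both are convex functions of $x$.

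*Proof:* By the continuity in Lemma 1 we may assume that all $\Lambda_i$ are positive and that $x>0$. Take $\xi=x$ for the last assertion and $\xi=\log x$ otherwise, and fix $\xi_0$.

The input triple $(x,0,1)$ satisfies (S) and (I) in both cases. It satisfies (E) when $\xi=\log x$, which is the only case in which the input can excite a neuron. A positive constant rate, with $g=0$ and $\nu=0$, has all three properties.

Iterate $T_x$ from the constant vector $y^{(0)}=(r_i)$, and let $D^{(k)}$ be the row of denominators computed from $y^{(k)}$. Starting from $g^{(0)}=\nu^{(0)}=0$, define

$$g^{(k+1)}=D^{(k)}+g^{(k)}P,\qquad\nu^{(k+1)}=\pi+\nu^{(k)}P .$$

By (2), Lemma 4, and induction, every triple $(y_i^{(k)},g_i^{(k)},\nu_i^{(k)})$ satisfies (S) and (E), and hence (I).

Since $0\le o_i^\pm\le o_i$, the two functions $g^{(k)}o+y^{(k)}o^\pm$ are supported and nondecreasing. Their Lipschitz constants are at most $\nu^{(k)}o\le\pi\sigma\le1$. They do not depend on $\xi_0$, so they are convex in $\xi$. Finally, $y^{(k)}\to y$ and $g^{(k)}\to D\sum_jP^j$, so they converge pointwise to $H^\pm$. ∎

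The converse needs only one small circuit.

*Lemma 5:* For $\alpha\le u<v\le\beta$, let $\rho(x)=\min\{(x-u)_+,\,v-u\}$. Both $\rho$ and $-\rho$ are emitted with gain one by unipolar chains of at most three neurons with inhibitory input.

*Proof:* Consider a neuron with firing rate $R$, constant excitation $R+c$ with $c\ge0$, and inhibition $b$. It emits at the rate

$$R-\frac{R}{R+b}(b-c)_+,$$

which is within $b^2/R$ of $R-(b-c)_+$.

Let the input inhibit such a neuron with parameters $(R,c)=(R_1,u)$, where $R_1\ge\beta$. Let this neuron inhibit a second one with parameters $(R_2,\,R_1-v+u)$. Up to the sum of the two errors, the second neuron emits

$$R_2-\big(v-u-(x-u)_+\big)_+=R_2-(v-u)+\rho(x).$$

A third neuron with parameters $(R_3,0)$, inhibited by the second, reverses the sign. All errors become arbitrarily small when $R_1,R_2,R_3$ are chosen large, in that order. ∎

*Theorem 2:* Let $f\in C(I)$, and allow saturation and clamping.

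1. Networks with inhibitory input emit $f$ with gain $\gamma$ if and only if $\gamma N(f)\le1$. Unipolar feedforward networks with three layers suffice.
2. If $\alpha>0$ and arbitrary networks emit $f$ with gain $\gamma$, then $\gamma N(f)\le1+\log(\beta/\alpha)$.

In both settings, $f$ is emitted with some positive gain if and only if $N(f)<\infty$.

*Proof:* The necessary conditions follow from Theorem 1, Lemma 3, and the lower semicontinuity of $N$.

Conversely, suppose that $\gamma N(f)\le1$. Take a piecewise linear interpolant $\bar f$ of $f$, with slopes $d_j$ as in (6), and write

$$\bar f'=\int_0^\infty\big(\mathbf 1_{\{\bar f'>t\}}-\mathbf 1_{\{\bar f'<-t\}}\big)\,dt .$$

Each level set is a finite union of intervals with endpoints in the partition. For almost every level, the number of these intervals is half the number of indices $j$ for which the level lies between $d_j$ and $d_{j+1}$. Integrating in $x$, we find that $\bar f$ is a constant plus a finite sum $\sum_k\pm w_k\rho_k$ of ramps, where $w_k>0$ and

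$$\sum_kw_k=\frac12\sum_{j=0}^m|d_{j+1}-d_j|\le N(f)\le\frac1\gamma .$$

Scale the chains of Lemma 5 by the $w_k$ and place them side by side. Their total load is at most $1/\gamma$, and their output approximates $\bar f$ up to a constant. Refining the partition completes the proof. ∎

This also restricts networks read through a potential. Take a sequence of networks in either setting of Theorem 2, each having a neuron $O$ with no outgoing connections. Suppose that the average potential of $O$ converges uniformly to $f$. Then $q_O\to f/(1+f)$, while $r_Oq_O$ is an output rate, so $r_ON(q_O)$ stays bounded. If $N(f/(1+f))=\infty$, the firing rate $r_O$ must tend to zero.

For rougher functions the gain limits the accuracy. On the domain $[0,1]$ of [1] we obtain the exact order, with no restriction on the input.

*Corollary 1:* Let $I=[0,1]$ and $0<\theta\le1$. Let $E(f,\gamma)$ be the infimum of $\|Y/\gamma+c-f\|_\infty$ over all networks, saturation allowed, and all constants $c$. For $0<\gamma\le1$,

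$$\sup\big\{E(f,\gamma):\ |f(x)-f(x')|\le|x-x'|^\theta\text{ on }I\big\}\ \asymp\ \gamma^{\theta/(2-\theta)},$$

with constants depending only on $\theta$.

*Proof:* The interpolant on $m$ equal intervals has error at most $m^{-\theta}$ and satisfies $N\le m^{2-\theta}$. Theorem 2 with $m=\lfloor\gamma^{-1/(2-\theta)}\rfloor$ gives the upper bound.

For the lower bound put $h=1/(2m)$. Let $f$ be piecewise linear, with values alternating between $0$ and $h^\theta$ at the multiples of $h$. It satisfies the Hölder condition. Suppose that the error is at most $h^\theta/4$. The $m$ chord slopes of $Y/\gamma$ on $[1/2,1]$ then alternate in sign and have size at least $h^{\theta-1}/2$. Theorem 1 and Lemma 3 on that interval give

$$h^{\theta-2}/4\le N(Y/\gamma)<2/\gamma .$$

Choose the least $m$ for which $h^{\theta-2}\ge8/\gamma$. Then $E(f,\gamma)\ge h^\theta/4$, which has the stated order. ∎

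### A. Stable Networks

The ramps of Lemma 5 use saturated neurons. We now show that corners cannot be emitted without them. For a smooth positive function $z$, define pointwise

$$M(z)=\max\Big\{\frac{z'^2}{z},\ \ \frac{z'^2}{z}-z'',\ \ z''\Big\}.$$

The first entry is the Fisher information per unit time of a Poisson train of rate $z$. Clearly $|z''|\le M(z)$. Moreover $M$ is positively homogeneous, and it is subadditive by the Cauchy–Schwarz inequality.

*Lemma 6:* Let $a,b$ be smooth and positive with $a\le r+b$, and let $y=ra/(r+b)$. Then $M(y)\le M(a)+M(b)$.

*Proof:* Put $t=b/(r+b)$, $q=a/(r+b)$, $u=a'/a$, and $v=b'/b$. Then $at=qb\le b$, and differentiation gives

$$\frac{y'^2}{y}=(1-t)a(u-tv)^2,\qquad y''=(1-t)\big[a''-qb''-2atv(u-tv)\big].$$

Since $(u-tv)^2\le(1+t)(u^2+tv^2)$, the first entry of $M(y)$ is at most $au^2+bv^2\le M(a)+M(b)$. The second entry equals

$$(1-t)\big[(au^2-a'')+qb''-at^2v^2\big]\le M(a)+M(b).$$

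For the third entry, we use $M(a)\ge au^2$ and $M(b)\ge bv^2$ to obtain

$$(1-t)a''\le M(a)-atu^2,\qquad-(1-t)qb''\le M(b)-bv^2\le M(b)-atv^2 .$$

Consequently

$$y''\le M(a)+M(b)-at\big[(u+(1-t)v)^2+t^2v^2\big]\le M(a)+M(b).\qquad∎$$

*Theorem 3:* Suppose that stable networks, with any input routing and possibly recurrent, emit $f$ with gain $\gamma$. Then both $x\log x+\gamma f$ and $x\log x-\gamma f$ are convex on $I$. In particular, $f'$ is locally Lipschitz for $x>0$, and $|f''(x)|\le1/(\gamma x)$ almost everywhere.

*Proof:* It suffices to prove that $x\log x\pm Y$ is convex for one stable network. By continuity we may assume that all $\Lambda_i$ and $\lambda_i$ are positive.

Fix $x_0$ in the interior of $I$, and iterate $T_x$ from the constant vector $y(x_0)$. By Lemma 1 there is a neighborhood of $x_0$ on which no iterate saturates. We have $M(x)=1/x$, and $M$ vanishes on constants. Lemma 6 and induction therefore give $M(y_i^{(k)})\le\nu_i^{(k)}/x$ on this neighborhood, with $\nu^{(k)}$ as in the proof of Theorem 1.

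The corresponding outputs satisfy $|(Y^{(k)})''|\le\nu^{(k)}o/x\le1/x$. Letting $k\to\infty$ shows that $x\log x\pm Y$ is convex near $x_0$, and hence on $I$. ∎

In the other direction, a finite amount of smoothness is enough. We first build sharp thresholds by iterating an inhibitory chain near a repelling fixed point. Put

$$\zeta=\log(1+x),\qquad A=e^{1+e},\qquad\mu=13/2,$$

and note that $A^2<1700<\mu^4$.

*Lemma 7:* There are uniformly bounded smooth functions $U_j,V_j\ge0$ on $\mathbb R$, for $j\ge0$, with the following properties.

1. For every $t\in\mathbb R$, the functions $U_j(\zeta-t)$ and $V_j(\zeta-t)$ of $x$ have stable cost at most $A^{2j+1}$.
2. The functions $-U_j'$ and $V_j'$ are probability densities. For each $\eta>0$, their mass outside $[-\eta\mu^{-j},\eta\mu^{-j}]$ tends to zero as $j\to\infty$.

*Proof:* Let $\phi(v)=Ae^{-v}$ and $\psi=\phi\circ\phi$. On $[0,\infty)$ the function $\psi$ is increasing and bounded, with $\psi(e)=e$ and $\psi'(e)=e^2>7$. Choose $\delta\in(0,1)$ such that $\psi'\ge7$ on $[e-\delta,e+\delta]$. Define

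$$u_0(\zeta)=e-\delta+\frac{2\delta}{1+e^\zeta},\qquad u_j=\psi^j\circ u_0,\qquad v_j=\phi\circ u_j ,$$

where $\psi^j$ is the $j$th iterate.

A neuron with firing rate $1+e^t$, excitation $e^t$, and inhibition $x$ is stable and has $q=1/(1+e^{\zeta-t})$. With output probability $1/(1+e^t)$, its output rate is $q$. By Lemma 2, the stable costs of $u_j(\zeta-t)$ and $v_j(\zeta-t)$ are thus at most $2\delta A^{2j+1}$.

The orbit $\psi^j(e+\delta)$ increases to a finite limit, and the orbit $\psi^j(e-\delta)$ decreases to a finite limit. Hence $u_j$ falls, and $v_j$ rises, by a total of at least $2\delta$. Divide each function by its total fall or rise to obtain $U_j$ and $V_j$. This gives 1) and the first assertion of 2).

For fixed $\eta$, the difference $u_0(-\eta\mu^{-j})-e$ is positive and of order $\mu^{-j}$. Each application of $\psi$ multiplies it by at least $7$ until it exceeds $\delta$. This takes at most $m_j=j\log\mu/\log7+O(1)$ steps. For large $j$, therefore,

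$$\psi^{j-m_j}(e+\delta)\le u_j(-\eta\mu^{-j})\le u_j(-\infty)=\psi^j(e+\delta).$$

Since $\mu<7$, we have $j-m_j\to\infty$, and the two outer terms have the same limit. The mass of $-U_j'$ to the left of $-\eta\mu^{-j}$ thus tends to zero. The right tail is treated in the same way, using $e-\delta$. The assertion for $V_j$ follows because $\phi$ is Lipschitz on $[0,\infty)$. ∎

*Theorem 4:* Every strictly positive $f\in C^5(I)$ has finite stable cost. It is therefore emitted with some positive gain, without clamping, by stable feedforward unipolar networks with inhibitory input. With clamping, the same networks emit every $f\in C^5(I)$ with some positive gain.

*Proof:* Regard $-\log f$ as a function of $\zeta$, and extend it to a compactly supported $F\in C^5(\mathbb R)$. We split $F$ into frequency bands, and express each band through thresholds by the local inversion device of Wiener [11].

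Let $\chi$ be a real Schwartz function whose Fourier transform equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Put $\chi_j(\zeta)=\mu^j\chi(\mu^j\zeta)$ and

$$k_j=(-U_j')*V_j',\qquad E_j=\chi_{j+1}-\chi_{j+1}*k_j .$$

The probability densities $k_j$ have the concentration property in Lemma 7. Hence

$$\|E_j\|_1\le\int\|\chi-\chi(\cdot-\mu^{j+1}t)\|_1\,k_j(t)\,dt\longrightarrow0 .$$

Choose $J$ such that $\|E_j\|_1\le1/2$ for all $j\ge J$.

Let $F_J=F*\chi_J$, and let $F_j=F*(\chi_j-\chi_{j-1})$ for $j>J$. Then $\sum_{j\ge J}F_j=F$ uniformly. All moments of $\chi_j-\chi_{j-1}$ vanish, so Taylor's formula for $F'$ gives $\|F_j'\|_1\le C\mu^{-4j}$. Define

$$W_j=F_j'+E_j*F_j'+E_j*E_j*F_j'+\cdots,$$

so that $\|W_j\|_1\le2C\mu^{-4j}$. On the support of $\widehat F_j$ we have $\widehat\chi_{j+1}=1$, and so $\widehat E_j=1-\widehat k_j$. It follows that $W_j*k_j=F_j'$.

With $W_j^\pm$ denoting the positive and negative parts of $W_j$, set

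$$Z_j=V_j*\big[(-U_j')*W_j^+\big]+U_j*\big[V_j'*W_j^-\big].$$

Then $Z_j'=k_j*W_j=F_j'$. Also, $Z_j$ is a superposition of translates of $U_j$ and $V_j$ with nonnegative weights of total mass $\|W_j\|_1$. It is a uniform limit on $I$ of finite superpositions of this kind. By Lemmas 2 and 7, $\|Z_j\|_\infty=O(\mu^{-4j})$, and the stable cost of $Z_j$ is $O((A^2/\mu^4)^j)$.

Both bounds are summable. Thus $Z=\sum_jZ_j$ has finite stable cost and differs from $F$ by a constant. Since $f$ is a positive multiple of $e^{-Z}$, Lemma 2 completes the proof. ∎

### B. Removing the Clamping Constant

The clamping constants in Lemma 5 grow as the error decreases. For positive targets they can be avoided if a smaller gain is accepted.

*Theorem 5:* If $f$ is strictly positive and $N(f)<\infty$, then $f$ has finite cost. Hence, in either setting of Theorem 2, unipolar networks emit a strictly positive $f$ without clamping, at some positive gain, if and only if $N(f)<\infty$.

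*Proof:* By Theorem 4, the function $1+x$ has a finite cost $K$. Passing this train through one more neuron, of firing rate $r$, shows that $\min\{1+x,r\}$ has cost at most $K$.

Let $h$ be concave, nondecreasing, and $L$-Lipschitz, with $h(\alpha)\ge L(1+\alpha)$. Its piecewise linear interpolants have the form

$$c+\sum_kw_k\min\{1+x,r_k\},\qquad c,w_k\ge0,\quad\sum_kw_k\le L .$$

Hence $h$ has cost at most $LK$. The Jordan decomposition of $f'$ gives $f=h-g$ with $h$ and $g$ both of this kind.

Choose $C>\max g$. The function $z\mapsto C-z$ is smooth and positive on the range of $g$. By Theorem 4 and Lemma 2, $C-g$ has finite cost, and so does $f+C=h+(C-g)$. The function $z\mapsto z-C$ is smooth and positive on the range of $f+C$. A second composition therefore gives $f$. ∎

### C. Networks with $s$ Input Variables

Now let $X=(x_1,\dots,x_s)\in I^s$, where each input train has its own routing probabilities. Assume that all inputs are inhibitory or that $\alpha>0$. Put $\xi=X$ in the first case and $\xi=(\log x_1,\dots,\log x_s)$ in the second.

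*Theorem 6:* Under these assumptions, with saturation and clamping allowed, the following hold.

1. If $f$ is emitted with gain $\gamma$, then $\gamma f=H^+-H^-$, where $H^\pm$ are jointly convex in $\xi$ and are nondecreasing and 1-Lipschitz in each $x_k$.
2. Suppose that $f(X)=\int e^{i\omega\cdot X}\,dm(\omega)$ on $I^s$ for a complex measure $m$ with $\int(1+|\omega|^2)\,d|m|<\infty$. Then $f$ is emitted with some positive gain.

*Proof:* The arguments for (I) and (E) in Lemma 4 do not use the dimension of $\xi$. Property (S) is proved one coordinate at a time, with a separate $\nu$ for each input. The functions (9) therefore have the properties in 1) for every network. Normalize them to vanish at a corner of $I^s$. The Arzelà–Ascoli theorem then lets us pass to the limit in (5).

For 2) we follow Breiman's use of the Fourier representation [12]. By Lemma 5, a network with load $|\omega_k|$ on input $k$ has an output arbitrarily close to $\omega\cdot X$ plus a constant. This output ranges over an interval of length $O(1+|\omega|)$, on which every translate of the cosine has $N=O(1+|\omega|)$. Feed it to the corresponding network of Theorem 2. Loads multiply, so each $\cos(\omega\cdot X+\vartheta)$ is approximated, up to a constant, with load $O(1+|\omega|^2)$ on every input. Finite sums that approximate the integral thus have bounded load. ∎

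Bronshtein [13] proved that uniformly bounded, uniformly Lipschitz convex functions on a cube in $\mathbb R^s$ can be covered by $\exp(O(\epsilon^{-s/2}))$ balls of radius $\epsilon$ in the uniform norm. Under the assumptions above, the same bound holds, modulo constants, for the output rates of all GNNs of all sizes together. For 1-Lipschitz functions the exponent has order $\epsilon^{-s}$.

## IV. CONCLUSIONS

The GNN is universal when read through potentials, but not when read through spikes at a fixed gain. For one input that is inhibitory or bounded away from zero, with saturation and clamping allowed, it emits exactly the functions whose derivative has bounded variation. For an inhibitory input the best gain is $1/N(f)$, and neither feedback nor layers beyond the third can improve it. The reason is the convexity of the weighted traffic (9), which applies equally to queueing networks with negative customers governed by the same equations.

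Three matters are not settled here. For an excitatory input we have not found the best gain, nor decided whether the variation of $f'$ can be infinite near $x=0$. For stable networks, the exact smoothness requirement lies between the two derivatives of Theorem 3 and the five of Theorem 4. For several inputs, the necessary and sufficient conditions of Theorem 6 do not coincide.
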